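# The Parallel Complexity of Oracle-Based Packing and Covering Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A packing or covering semidefinite program (SDP) over $n\times n$ matrices may have exponentially many constraints, available only through an oracle that returns a most violated one. Elbassioni and Makino showed that, at fixed accuracy, $\tilde O(n)$ successive oracle calls give a sparse primal-dual solution. We determine how far these calls can be parallelized. Up to logarithmic factors, the number of rounds needed is $n^{2/3}$ when the oracle returns packing constraints and $n^{3/4}$ when it returns covering constraints. The algorithms are randomized and width-independent, output sparse solutions, and still make only $\tilde O(n)$ calls. The lower bounds allow polynomially many calls per round, and hold even for estimating the optimum within any constant factor. If the oracle is only approximate, then $\Omega(n)$ rounds are necessary.

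## 1 Introduction

### 1.1 Packing and Covering SDPs

Let $n\ge2$. Write $\mathbb S^n$ for the real symmetric $n\times n$ matrices and $\mathbb S^n_+$ for the positive semidefinite ones. We use the inner product $B\bullet C=\operatorname{Tr}(B^TC)$, its norm $\|\cdot\|_F$, and the spectral norm $\|\cdot\|$. A compact set $\mathcal A\subseteq\mathbb S^n_+\setminus\{0\}$ defines two primal-dual pairs:

$$z_I^*=\max\{\operatorname{Tr}X: A\bullet X\le1\ \forall A\in\mathcal A,\ X\succeq0\},\qquad \min\Big\{\sum_Ay_A:\sum_Ay_AA\succeq I,\ y\ge0\Big\},\tag{I}$$

$$z_{II}^*=\min\{\operatorname{Tr}X: A\bullet X\ge1\ \forall A\in\mathcal A,\ X\succeq0\},\qquad \max\Big\{\sum_Ay_A:\sum_Ay_AA\preceq I,\ y\ge0\Big\}.\tag{II}$$

Here $y$ has finite support. A feasible pair $(X,y)$ is *$\epsilon$-optimal* if the smaller of its two objective values is at least $1-\epsilon$ times the larger. It is *$k$-sparse* if $y$ has at most $k$ nonzero entries.

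The set $\mathcal A$ is accessed through one of the following oracles.

> **Max$(Y)$** for (I), **Min$(Y)$** for (II): on input $Y\in\mathbb S^n_+$, return a matrix $A\in\mathcal A$ that maximizes, respectively minimizes, $A\bullet Y$.

An algorithm works in *rounds*. The queries of a round are submitted together, and may depend on all earlier answers. A dual solution may use only matrices that were given initially or returned by the oracle.

### 1.2 Normalization and Notation

Programs with a positive definite objective matrix and positive right-hand sides take the above form after scaling and a change of basis. For singular objectives, see [13, Appendix B]. For (I) we make the same assumption as [13].

**(B-I)** We are given $r$ members of $\mathcal A$ whose average $A_0$ is positive definite.

Put $\psi:=\max_{A\in\mathcal A}\lambda_{\max}(A)/\lambda_{\min}(A_0)$. No assumption is needed for (II). Define
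$$\mathcal C:=\operatorname{conv}\mathcal A,\qquad N(Y):=\max_{A\in\mathcal A}A\bullet Y,\qquad M(Y):=\min_{A\in\mathcal A}A\bullet Y\qquad(Y\in\mathbb S^n).$$
For $Y\succeq0$, the matrix $Y/N(Y)$ is primal feasible for (I), and $Y/M(Y)$ is primal feasible for (II). An explicit convex combination $F\in\mathcal C$ scales to a dual solution of value $1/\lambda_{\min}(F)$ for (I), and of value $1/\lambda_{\max}(F)$ for (II). In each case the denominator is assumed positive.

For $D\succ0$, *changing basis by $D$* means replacing each $A$ by $D^{-1/2}AD^{-1/2}$. A query $Y$ to the new instance is the query $D^{-1/2}YD^{-1/2}$ to the old one.

We count real arithmetic, Gaussian sampling, and matrix inverses, square roots, exponentials and logarithms as exact. The notation $\tilde O$ hides factors polylogarithmic in $n/\epsilon$.

### 1.3 Main Result and Related Work

Elbassioni and Makino [13] compare solvers by four properties: being width-independent, being parallel, giving sparse solutions, and being oracle-based. The solvers of [14, 19, 1] handle (II) in polylogarithmic depth, but they read every constraint. The logarithmic-potential algorithm of [13] has the other three properties, but each of its oracle calls depends on the previous one. This leaves open whether all four properties can be combined and, if not, how much parallelism is available.

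We answer both questions. For fixed $\epsilon$, polynomially bounded $\psi$, and $p\le\operatorname{poly}(n)$ calls per round, the optimal number of rounds is
$$\tilde\Theta\big(n/p+n^{2/3}\big)\ \text{ for (I)},\qquad\qquad\tilde\Theta\big(n/p+n^{3/4}\big)\ \text{ for (II)}$$
(Corollary 18). Thus the speedup is linear up to $n^{1/3}$, respectively $n^{1/4}$, simultaneous calls, and then it stops. In particular, no oracle-based solver runs in polylogarithmic time on $\operatorname{poly}(n)$ processors. Table 1 gives the individual bounds.

**Table 1: Bounds for oracle-based algorithms**

| Source | Problem | Oracle | Rounds | Total calls |
|---|---|---|---|---|
| [13] | (I) | approximate | $O(n\log\psi+n\epsilon^{-2})$ | same |
| [13] | (II) | approximate | $\tilde O(n\epsilon^{-2})$ | same |
| Theorem 9 | (I) | exact | $\tilde O(n^{2/3}(\log\psi+\epsilon^{-8/3}))$ | $\tilde O(n(\log\psi+\epsilon^{-3}))$ |
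| Theorem 13 | (II) | exact | $\tilde O(n^{3/4}\epsilon^{-2}+\epsilon^{-3})$ | $\tilde O(n\epsilon^{-3})$ |
| Theorem 15 | (I) | exact | $\Omega(n^{2/3}/\log^{1/3}Q)$ | $Q$ |
| Theorem 16 | (II) | exact | $\Omega(n^{3/4}/\log^{1/4}Q)$ | $Q$ |
| Theorem 17 | both | approximate | $\Omega(n)$ | $\operatorname{poly}(n)$ |

We know of no earlier $o(n)$ bound on the number of rounds for either problem. The last row shows that the algorithm of [13] is essentially optimal in $n$ among algorithms that tolerate a constant relative error in the oracle. We do not claim that our dependence on $\epsilon$ or $\log\psi$ is optimal.

The closest work concerns parallel minimization of Lipschitz convex functions on $\mathbb R^d$. Nemirovski [18] proved a lower bound of $\tilde\Omega(d^{1/3})$ rounds over the cube; see [5, 11] for other norms, including Schatten norms. Chakrabarty, Graur, Jiang and Sidford [7] matched his bound at constant accuracy. In the Euclidean case, additive error $\delta$ can be reached in $\tilde O(d^{1/3}\delta^{-2/3})$ rounds [5, 6, 15].

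Applied directly, the Euclidean bound does not improve on [13]. Here $d\approx n^2$, and already for $\lambda_{\max}$ on trace-one matrices a constant relative error means $\delta\approx1/n$, which gives $n^{4/3}$ rounds. For packing and covering *linear* programs, Diakonikolas and Kornowski [12] recently obtained nearly tight bounds in the different model of matrix-vector products.

Several of our tools come from earlier work:

- Reusing Gaussian queries at nearby points is from [5, 6], and fitting the noise to a non-Euclidean norm is from [7].
- The telescoping step in Claim 3 is the perturbed-leader argument [16]. Querying at a predicted running average is known to give acceleration [8], and speculative batches appear in parallel sampling [2].
- We use matrix multiplicative weights [3] and a log-determinant potential, as in [17, 13]. A scalar logarithmic loss, analogous to the one in Algorithm 2, is used in [12].
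- The lower bounds use Nemirovski's chain of random functions with offsets [18].

The main new ingredients are the reduction of (I) to few problems on a factor of $X$ (Section 2.3), a slowly moving majorant of the matrix exponential (Claim 10), and the hard instance for (II) (Section 3.3).

## 2 A Batched Potential Algorithm

Throughout this section, $\epsilon\in(0,\frac1{10}]$ and $\Lambda:=10\ln(2n/\epsilon)$. We use three standard facts [4]:

- the Golden–Thompson inequality $\operatorname{Tr}e^{B+C}\le\operatorname{Tr}(e^Be^C)$ for $B,C\in\mathbb S^n$;
- the monotonicity of $\operatorname{Tr}e^S$ in the Löwner order;
- the operator concavity of the logarithm.

### 2.1 The Common Procedure

**High-level Idea of the Algorithm.** Consider a sequential method that moves a point $x$ in $K$ small steps. At each step it queries a random perturbation of $x$, adds the answer to a matrix $S$, and computes the next direction from $S$. To save rounds, we pretend that the direction will stay fixed for many steps, and we submit all the resulting queries at once. The noise makes a query at a slightly wrong point almost as useful as one at the right point. A potential $\Psi(S)$ tells us when the prediction must be abandoned.

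Let $E$ be $\mathbb S^n$ or $\mathbb R^{n\times n}$, and let $G$ be a standard Gaussian element of $(E,\bullet)$. We have $\Pr[\|G\|>2\sqrt n+t]\le e^{-t^2/2}$ [9, Theorem II.13]; the symmetric case follows by taking symmetric parts. Put $g:=3\sqrt{n\Lambda}$. Let $\xi:=G/g$ if $\|G\|\le g$, and $\xi:=0$ otherwise. Then $\|\xi\|\le1$ always, and $\xi\ne G/g$ with probability at most $e^{-\Lambda}$.

The procedure takes the following data:

- starting values $x_0\in E$ and $S_0\succeq0$;
- positive numbers $\theta,\eta,\kappa$ and positive integers $K,T$;
- a measurable map $\mathcal O$ from a closed set $\mathcal D\subseteq E$ to $\mathcal A$, computed by one oracle call;
- a potential $\Psi(S)$, nondecreasing in the Löwner order;
- a direction rule $w(S',S)\in E$.

> **Algorithm 1: Batched procedure**
>
> 1. $j\gets0$; $P\gets\lceil K/T\rceil$.
> 2. While $j<K$:
>    - (a) $b\gets j$; $b'\gets\min\{b+P,K\}$.
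>    - (b) In one round, for $l=b+1,\dots,b'$, set $\hat x_l\gets x_b+\frac{l-b}Kw(S_b,S_b)$ and $B_l\gets\mathcal O(\hat x_l+\theta\xi_l)$, using fresh independent copies $\xi_l$ of $\xi$.
>    - (c) Repeat $j\gets j+1$; $w_j\gets w(S_b,S_{j-1})$; $x_j\gets x_{j-1}+w_j/K$; $S_j\gets S_{j-1}+\eta B_j$, until $j=b'$ or $\Psi(S_j)>\Psi(S_b)+\kappa$.
>    - (d) Discard $\hat x_l$ and $B_l$ for $l>j$.
> 3. Return $x_K$ and $S_K$.

### 2.2 Analysis

#### 2.2.1 Some Preliminaries

Put $\sigma:=\dfrac{\epsilon\theta}{9\Lambda\sqrt n}$ and $H:=(2n/\epsilon)^3$. The first claim says that the noise hides displacements of size $\sigma$.

**Claim 1.** *If $\|x-x'\|_F\le\sigma$ and $h:E\to[0,H]$ is measurable, then*
$$\mathbb E\,h(x+\theta\xi)\le e^\epsilon\,\mathbb E\,h(x'+\theta\xi)+\epsilon^2.$$

*Proof.* Let $d:=g(x-x')/\theta$, so that $\|d\|_F\le\epsilon/(3\sqrt\Lambda)$. The ratio of the densities of $G+d$ and $G$, evaluated at $G+d$, is $\exp(d\bullet G+\|d\|_F^2/2)$. It exceeds $e^\epsilon$ only if $d\bullet G>\epsilon/2$. This has probability at most $\exp(-\epsilon^2/(8\|d\|_F^2))\le e^{-\Lambda}$. Hence
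$$\mathbb E\,h(x+\theta G/g)\le e^\epsilon\,\mathbb E\,h(x'+\theta G/g)+He^{-\Lambda}.$$
Replacing $G/g$ by $\xi$ changes each expectation by at most $He^{-\Lambda}$. The total error is at most $4He^{-\Lambda}\le\epsilon^2$. ∎

#### 2.2.2 Number of Rounds

**Claim 2.** *Algorithm 1 uses at most $T+1+(\Psi(S_K)-\Psi(S_0))/\kappa$ rounds. In its first $O(T)$ rounds it makes $O(K)$ calls.*

*Proof.* Every round but the last either completes $P\ge K/T$ steps or increases $\Psi$ by more than $\kappa$. This gives the first statement. If $T\le K$, then $P\le2K/T$. Otherwise $P=1$ and there are only $K$ calls. ∎

#### 2.2.3 The Average Gain

In each use of the procedure we choose a continuous *gain* $\gamma:\mathcal A\times E\to\mathbb R$ and check two conditions.

**(S)** If $S_0\preceq S'\preceq S$ and $\Psi(S)\le\Psi(S')+\kappa$, then $\|w(S',S)-w(S',S')\|_F\le T\sigma$.

**(G)** In every run, $\mathcal D$ contains all points within spectral distance $\theta$ of any $x_j$ or $\hat x_j$. Moreover, $0\le\gamma(\mathcal O(x),w_j)\le H$ for all $x\in\mathcal D$ and all $j$.

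Write $\bar\gamma:=\frac1K\sum_{j=1}^K\gamma(B_j,w_j)$.

**Claim 3.** *Assume (S) and (G). For continuous $f:E\to\mathbb R$, let $\Gamma:=\mathbb E[f(x_K+\theta\xi)-f(x_0+\theta\xi)]$, where $\xi$ is independent of the run.*

*(a) If $f(x)-f(x-w/K)\le\gamma(\mathcal O(x),w)/K$ for all $x\in\mathcal D$ and $w\in E$, then $\Gamma\le e^\epsilon\,\mathbb E\bar\gamma+\epsilon^2$.*

*(b) If the reverse inequality holds for all such $x$ and $w$, then $\mathbb E\bar\gamma\le e^\epsilon\Gamma+\epsilon^2$.*

*Proof.* Suppose step $j$ is executed in the round that starts at $b$. By the stopping rule, $\Psi(S_{l-1})\le\Psi(S_b)+\kappa$ for $b<l\le j$. So (S) gives
$$\|x_j-\hat x_j\|_F\le\frac1K\sum_{l=b+2}^j\|w_l-w(S_b,S_b)\|_F\le\frac{P-1}K\,T\sigma\le\sigma.$$

Condition on $B_1,\dots,B_{j-1}$. These answers determine the round containing step $j$, and also $w_j$, $x_j$ and $\hat x_j$. The noise used for $B_j$ has influenced none of them, so $B_j$ is distributed as $\mathcal O(\hat x_j+\theta\xi)$.

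Apply Claim 1, in both directions, to $h(x):=\gamma(\mathcal O(x),w_j)$, extended by zero outside $\mathcal D$. Then remove the conditioning and average over $j$. Each of the two numbers
$$\mathbb E\bar\gamma\qquad\text{and}\qquad\Gamma':=\frac1K\sum_j\mathbb E\,\gamma(\mathcal O(x_j+\theta\xi),w_j)$$
is therefore at most $e^\epsilon$ times the other, plus $\epsilon^2$.

Finally, use the hypothesis with $x=x_j+\theta\xi$ and $w=w_j$. Since $x-w/K=x_{j-1}+\theta\xi$, the sum over $j$ telescopes. This gives $\Gamma\le\Gamma'$ in case (a), and $\Gamma\ge\Gamma'$ in case (b). ∎

#### 2.2.4 Running Time per Round

Step 2(c) need not be run sequentially. Compute all prefix sums $S_l$, evaluate $\Psi$ and $w$ on them in parallel, find the stopping index, and add the relevant directions. In our applications this takes $O(P)$ matrix operations, arranged in $O(\log(2P))$ layers. Hence the bounds below on rounds and calls also bound, up to logarithmic factors, the depth and the total number of matrix operations.

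### 2.3 Algorithm for (I)

**High-level Idea of the Algorithm.** We first find a basis in which every constraint has trace at most $1$ and $\mathcal C$ contains $I/O(n)$. In this basis a feasible $X=UU^T$ may have Frobenius norm of order $n$, but its factor has $\|U\|_F=O(\sqrt n)$. We therefore run Algorithm 1 on $U$. The direction changes by about $\sqrt{n/T}$ within a round, and $\sigma\approx n^{-1/2}$. So (S) holds for $T\approx n^{2/3}$.

Maximizing $\|U\|_F$ is not a convex problem. An outer loop reduces it to $O(\epsilon^{-1}\log n)$ convex problems, each with a linear normalization $W\bullet U=1$.

#### 2.3.1 Finding the Basis

Call $(D,c)$ a *rounding* if $D\succ0$, $D/c\in\mathcal C$ and $N(D^{-1})\le1$.

**Claim 4.** *From a rounding $(D,c)$ one can compute a rounding $(D',c/2+100n)$, using $\tilde O(n^{2/3})$ rounds and $O(n)$ calls in expectation.*

*Proof.* Change basis by $D$. Then $D$ becomes $I$, and $\operatorname{Tr}A\le1$ for all $A\in\mathcal A$. In this proof take $\epsilon=\theta=\frac1{10}$. Run Algorithm 1 with $E=\mathbb S^n$, $\mathcal D=\mathbb S^n_+$, $\mathcal O=\mathrm{Max}$, and
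$$x_0=\theta I,\quad S_0=I/2,\quad\eta=1,\quad K=100n,\quad T=\lceil(1800\Lambda n)^{2/3}\rceil,\quad\kappa=2n/T,$$
$$\Psi(S)=-\operatorname{Tr}S^{-1},\qquad w(S',S)=S^{-1},\qquad\gamma(A,w)=A\bullet w.$$
The potential increases by at most $2n$ in total, so there are at most $2T+1$ rounds.

For $S',S$ as in (S), the matrix $\Delta:=S'^{-1}-S^{-1}$ satisfies $0\preceq\Delta\preceq2I$. Hence
$$\|\Delta\|_F^2\le2\operatorname{Tr}\Delta\le4n/T\le(T\sigma)^2,$$
which proves (S). Condition (G) holds because $x_j,\hat x_j\succeq\theta I$ and all gains lie in $[0,2]$.

Since $\ln(1+t)\ge t/2$ on $[0,2]$,
$$\ln\det S_j-\ln\det S_{j-1}\ge\ln(1+B_j\bullet S_{j-1}^{-1})\ge\tfrac12\gamma(B_j,w_j).$$
Also $\operatorname{Tr}(2S_K)\le201n$, so $\det(2S_K)\le201^n$. Summing over $j$ gives $\bar\gamma\le\frac2{100}\ln201<0.107$.

The function $f=N$ satisfies the hypothesis of Claim 3(a). As $w_j\succeq S_K^{-1}$ for all $j$, we have $x_K+\theta\xi\succeq S_K^{-1}$. We also have $N(x_0+\theta\xi)\le2\theta$. Therefore
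$$\mathbb E\,N(S_K^{-1})\le0.2+0.107e^{0.1}+0.01<\tfrac12.$$
So $N(S_K^{-1})\le1$ with probability at least $\frac12$. Test this with one call, and repeat the run if it fails. Since $S_K=I/2+\sum_jB_j\in(c/2+100n)\mathcal C$, we may take $D'$ to be $S_K$, written in the original basis. ∎

**Claim 5.** *A rounding with $c\le201n$ is obtained after at most $\lceil\log_2\psi\rceil$ applications of Claim 4.*

*Proof.* Start with $c=N(A_0^{-1})\le n\psi$ and $D=cA_0$. After $t$ applications, $c\le2^{-t}n\psi+200n$. ∎

#### 2.3.2 The Problem on the Factor

Fix a nonzero $W\in\mathbb R^{n\times n}$. For $S\succeq0$ and $U\in\mathbb R^{n\times n}$, write $\|U\|_S:=(S\bullet UU^T)^{1/2}$. For $S\succ0$, put
$$\Phi(S):=\frac1{\operatorname{Tr}(W^TS^{-1}W)},\qquad U(S):=\Phi(S)S^{-1}W.$$
Then $W\bullet U(S)=1$. Expanding the square shows that
$$\|U\|_S^2=\Phi(S)+\|U-U(S)\|_S^2\qquad\text{whenever }W\bullet U=1.\tag{1}$$
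The function $\Phi$ is nondecreasing and homogeneous of degree one. By (1),
$$\Phi(F)\le N(UU^T)\qquad\text{whenever }0\prec F\in\mathcal C\text{ and }W\bullet U=1.\tag{2}$$

**Claim 6.** *Let $0\prec S'\preceq S$ and $\Delta:=U(S)-U(S')$. Then $\|\Delta\|_{S'}^2\le\Phi(S)-\Phi(S')$. If in addition $S-S'\preceq\epsilon S'$, then*
$$\|U(S')\|_{S-S'}^2\le(1+\epsilon)(\Phi(S)-\Phi(S')).$$

*Proof.* Put $B:=S-S'$. By (1),
$$\Phi(S)=\|U(S)\|_{S'}^2+\|U(S)\|_B^2=\Phi(S')+\|\Delta\|_{S'}^2+\|U(S)\|_B^2.$$
This gives the first statement. For the second, the triangle and Cauchy–Schwarz inequalities give
$$\|U(S')\|_B^2\le(1+\epsilon)\big(\epsilon^{-1}\|\Delta\|_B^2+\|U(S)\|_B^2\big),$$
and $\epsilon^{-1}\|\Delta\|_B^2\le\|\Delta\|_{S'}^2$. ∎

The next claim makes (2) nearly tight.

**Claim 7.** *Given $W$ and a rounding $(D,c)$ with $c\le201n$, one can compute $U$ and $0\prec F\in\mathcal C$ such that*
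$$W\bullet U=1\qquad\text{and}\qquad\Phi(F)\ge(1-34\epsilon)N(UU^T).\tag{3}$$
*In expectation this takes $\tilde O(n^{2/3}\epsilon^{-5/3})$ rounds and $\tilde O(n\epsilon^{-2})$ calls. The matrix $F$ combines $D/c$ with $O(n\epsilon^{-2})$ members of $\mathcal A$.*

*Proof.* Change basis by $D$, and replace $W$ by $D^{-1/2}W$ and $U$ by $D^{1/2}U$. This preserves (3). Now $I/c\in\mathcal C$, and $\operatorname{Tr}A\le1$ for all $A\in\mathcal C$.

Let $\Phi^*:=\sup\{\Phi(F):0\prec F\in\mathcal C\}$. Then $\Phi(I)/c\le\Phi^*\le\Phi(I)$. Scaling $W$, and scaling $U$ inversely, also preserves (3). So one of $O(\log n)$ known scalings gives $\Phi^*\in[\frac12,1]$. Assume for now that this holds.

Run Algorithm 1 with $E=\mathcal D=\mathbb R^{n\times n}$, $\mathcal O(x)=\mathrm{Max}(xx^T)$, and
$$\theta=\epsilon,\quad x_0=0,\quad S_0=\frac\epsilon cI,\quad K=\Big\lceil\frac c{\epsilon^2}\Big\rceil,\quad\eta=\frac1K,\quad T=\Big\lceil\Big(\frac{162\Lambda^2cn}{\epsilon^5}\Big)^{1/3}\Big\rceil,\quad\kappa=\frac2T,$$
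$$\Psi=\Phi,\qquad w(S',S)=U(S),\qquad\gamma(A,w)=\|w\|_A.$$
Put $U:=x_K$ and $F:=S_K/(1+\epsilon)$. Then $W\bullet U=1$ and $0\prec F\in\mathcal C$. In particular $\Phi(S_K)\le2$, so there are at most $2T+1$ rounds.

For $S',S$ as in (S), Claim 6 gives $\|U(S)-U(S')\|_F^2\le c\kappa/\epsilon\le(T\sigma)^2$, which proves (S). Condition (G) follows from
$$\|w_j\|_A^2\le\|w_j\|_F^2\le(c/\epsilon)\Phi(S_{j-1})\le2c/\epsilon.$$

Since $\eta B_j\preceq\epsilon S_0\preceq\epsilon S_{j-1}$, the second part of Claim 6 applies at every step. Thus
$$\bar\gamma^2\le\sum_j\eta\|w_j\|_{B_j}^2\le(1+\epsilon)\Phi(S_K)=(1+\epsilon)^2\Phi(F).$$

Consider the norm $f(x):=\max_{A\in\mathcal A}\|x\|_A=N(xx^T)^{1/2}$. For $A=\mathcal O(x)$,
$$f(x)-f(x-w/K)\le\|x\|_A-\|x-w/K\|_A\le\|w\|_A/K.$$
Also $f(\theta\xi)\le\epsilon$, because $\xi\xi^T\preceq I$. Claim 3(a) and $\Phi(F)\le1$ now give
$$\mathbb Ef(U)\le2\epsilon+e^\epsilon(1+\epsilon)\,\mathbb E\sqrt{\Phi(F)}+\epsilon^2\le\mathbb E\sqrt{\Phi(F)}+6\epsilon.$$
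By (2), the variable $f(U)-\sqrt{\Phi(F)}$ is nonnegative. It is therefore at most $12\epsilon$ with probability at least $\frac12$. Again by (2), $f(U)\ge\sqrt{\Phi^*}\ge1/\sqrt2$. On this event $\sqrt{\Phi(F)}\ge(1-17\epsilon)f(U)$, which implies (3).

To remove the assumption on $\Phi^*$, run all the scalings side by side for $2T+1$ rounds. Test (3) on each completed run, and start again if none passes. Claim 2 bounds the number of calls. ∎

#### 2.3.3 Primal Dual Feasibility and Approximate Optimality

> **Algorithm 2: Algorithm for (I)**
>
> 1. Compute a rounding with $c\le201n$. Set $J\gets\lceil\epsilon^{-1}\ln n\rceil$ and $L_0\gets0$.
> 2. For $t=1,\dots,J$:
>    - (a) $Z_t\gets e^{L_{t-1}}/\operatorname{Tr}e^{L_{t-1}}$.
>    - (b) Obtain $(U_t,F_t)$ from Claim 7 with $W=Z_t^{1/2}$.
>    - (c) $\nu_t\gets Z_t\bullet F_t^{-1}$; $L_t\gets L_{t-1}-\ln F_t$.
> 3. For a $t$ maximizing $\nu_t$, return $\hat X=U_tU_t^T/N(U_tU_t^T)$. Return also the dual solution $\hat y$ given by $\bar F=\frac1J\sum_{s=1}^JF_s$.

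**Claim 8.** *The output is feasible, and $\operatorname{Tr}\hat X\ge(1-35\epsilon)\sum_A\hat y_A$.*

*Proof.* Feasibility follows from Section 1.2. Let $\nu:=\max_t\nu_t$. Since $\|Z_t^{1/2}\|_F=1$ and $Z_t^{1/2}\bullet U_t=1$, we have $\|U_t\|_F\ge1$. In iteration $t$ we have $\Phi(F_t)=1/\nu_t$, so (3) gives $\operatorname{Tr}\hat X\ge(1-34\epsilon)\nu$.

By Golden–Thompson,
$$\operatorname{Tr}e^{L_t}\le\operatorname{Tr}(e^{L_{t-1}}F_t^{-1})=\nu_t\operatorname{Tr}e^{L_{t-1}}.$$
Hence $\lambda_{\max}(L_J)\le\ln n+J\ln\nu$. Operator concavity of the logarithm gives
$$\ln\bar F\succeq-L_J/J\succeq-(\ln\nu+\epsilon)I.$$
So $\sum_A\hat y_A=1/\lambda_{\min}(\bar F)\le e^\epsilon\nu$, and the claim follows. ∎

Combining Claims 4, 5, 7 and 8, with $\epsilon$ replaced by $\epsilon/35$, proves the first upper bound.

**Theorem 9.** *Under (B-I), a randomized algorithm returns an $\epsilon$-optimal pair for (I) that is $O(r+n\log\psi+n\epsilon^{-3}\log n)$-sparse. Its output is always correct. In expectation it uses $\tilde O(n^{2/3}(\log\psi+\epsilon^{-8/3}))$ rounds and $\tilde O(n(\log\psi+\epsilon^{-3}))$ calls.*

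### 2.4 Algorithm for (II)

**High-level Idea of the Algorithm.** The noise must now be absorbed by a multiple of $I$ with small trace, so $\theta\approx1/n$ and $\sigma\approx n^{-3/2}$. The natural direction is $e^S/\operatorname{Tr}e^S$. Its eigenvectors can rotate, so it may move by $\sqrt\kappa$ while $\ln\operatorname{Tr}e^S$ increases by only $\kappa$. With $\kappa\approx1/T$, condition (S) would then require $T\approx n$.

For a covering problem, however, any matrix that dominates this direction and has nearly the same trace is just as good. We construct one that moves by only $O(\kappa/\epsilon)$. Then (S) holds for $T\approx n^{3/4}$.

#### 2.4.1 Some Preliminaries

Let $\Psi(S):=\ln\operatorname{Tr}e^S$ and
$$w(S',S):=\frac{(1+\epsilon)e^{S'}+(1+\epsilon^{-1})\big(e^{S/2}-e^{S'/2}\big)^2}{\operatorname{Tr}e^{S'}}.\tag{4}$$

**Claim 10.** *Suppose $S'\preceq S$ and $\Psi(S)\le\Psi(S')+\kappa$, where $\kappa\le1$. Then $w(S',S)\succeq e^S/\operatorname{Tr}e^S$. Moreover, $w(S',S)-w(S',S')$ is positive semidefinite and has trace at most $4\kappa/\epsilon$.*

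*Proof.* Put $B:=e^{S'/2}$ and $\Delta:=e^{S/2}-B$. From $(\sqrt\epsilon B-\Delta/\sqrt\epsilon)^2\succeq0$ we get
$$e^S=(B+\Delta)^2\preceq(1+\epsilon)B^2+(1+\epsilon^{-1})\Delta^2.$$
As $\operatorname{Tr}e^{S'}\le\operatorname{Tr}e^S$, the first statement follows.

By Golden–Thompson, $\operatorname{Tr}(e^{S/2}e^{S'/2})\ge\operatorname{Tr}e^{(S+S')/2}\ge\operatorname{Tr}e^{S'}$. Therefore
$$\operatorname{Tr}\Delta^2\le\operatorname{Tr}e^S-\operatorname{Tr}e^{S'}\le(e^\kappa-1)\operatorname{Tr}e^{S'}\le2\kappa\operatorname{Tr}e^{S'}.$$
Since $w(S',S)-w(S',S')=(1+\epsilon^{-1})\Delta^2/\operatorname{Tr}e^{S'}$, this gives the second statement. ∎

Let $\mu:=1/z_{II}^*=\max\{M(Y):Y\succeq0,\ \operatorname{Tr}Y=1\}$. Then $M(I)/n\le\mu\le M(I)$. After one call, we therefore know $O(\log n)$ scalings of $\mathcal A$, one of which gives $\mu\in[\frac12,1]$.

> **Algorithm 3: One attempt for (II), for a given scaling**
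>
> 1. Set $\theta\gets\epsilon/n$, $x_0\gets2\theta I$, $S_0\gets0$ and $\eta\gets\epsilon^2/(2n)$.
> 2. Set $K\gets\lceil\ln n/(\epsilon\eta)\rceil$, $T\gets\lceil3\Lambda n^{3/4}\epsilon^{-2}+\Lambda\epsilon^{-3}\rceil$ and $\kappa\gets\eta K/T$.
> 3. Run Algorithm 1 with $E=\mathbb S^n$, $\mathcal O=\mathrm{Min}$, the potential $\Psi$ above and the rule (4). Give up if it needs more than $16T$ rounds.
> 4. Return $Y=x_K+\theta I$ and $F=\frac1K\sum_jB_j$.

For the analysis, take $\gamma(A,w):=A\bullet w$ and $\mathcal D:=\{x\succeq\theta I:\operatorname{Tr}x\le1+5\epsilon\}$.

**Claim 11.** *Condition (S) holds, and all queries lie in $\mathcal D$. If $\mu\le1$, then (G) holds and $\eta B_j\preceq\epsilon I$ for all $j$.*

*Proof.* We have $\eta K\le\Lambda/(4\epsilon)$. By the choice of $T$,
$$\frac{4\kappa}\epsilon\le\frac\Lambda{\epsilon^2T}\le\min\{\epsilon,T\sigma\}.$$
The Frobenius norm of a positive semidefinite matrix is at most its trace, so Claim 10 gives (S). It also shows that every direction used is positive semidefinite with trace at most $1+2\epsilon$. Hence all points within spectral distance $\theta$ of any $x_j$ or $\hat x_j$ lie in $\mathcal D$.

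Suppose $\mu\le1$. For $x\in\mathcal D$ and $A=\mathrm{Min}(x)$,
$$\theta\operatorname{Tr}A\le A\bullet x=M(x)\le\mu\operatorname{Tr}x\le2.$$
So $\operatorname{Tr}A\le2n/\epsilon$. This gives both $\eta A\preceq\epsilon I$ and $0\le A\bullet w_j\le4n/\epsilon\le H$. ∎

#### 2.4.2 Primal Dual Feasibility and Approximate Optimality

Put $\mu_-:=M(Y)/\operatorname{Tr}Y$ and $\mu_+:=\lambda_{\max}(F)$. The output gives a primal solution of value $1/\mu_-$ and a dual solution of value $1/\mu_+$. By weak duality, $\mu_-\le\mu\le\mu_+$.

**Claim 12.** *If $\mu\in[\frac12,1]$, then with probability at least $\frac12$ Algorithm 3 finishes and $\mu_-\ge(1-88\epsilon)\mu_+$.*

*Proof.* Consider the run without the limit on rounds. Let $Z:=e^{S_{j-1}}/\operatorname{Tr}e^{S_{j-1}}$. We have $Z\preceq w_j$ by Claim 10, and $e^{\eta B_j}\preceq I+(1+\epsilon)\eta B_j$ by Claim 11. Golden–Thompson gives
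$$\Psi(S_j)-\Psi(S_{j-1})\le\ln(Z\bullet e^{\eta B_j})\le(1+\epsilon)\eta\,B_j\bullet w_j.$$
Summing over $j$,
$$\eta K\mu_+=\lambda_{\max}(S_K)\le\Psi(S_K)\le\ln n+(1+\epsilon)\eta K\bar\gamma.\tag{5}$$
In particular, $\mu_+\le\epsilon+(1+\epsilon)\bar\gamma$.

The function $f=M$ satisfies the hypothesis of Claim 3(b). Moreover $M(x_0+\theta\xi)\ge0$, and
$$M(x_K+\theta\xi)\le M(Y)\le(1+5\epsilon)\mu_-.$$
Using $\mu_-\le1$, we obtain
$$(1+\epsilon)\,\mathbb E\bar\gamma\le(1+\epsilon)\big(e^\epsilon(1+5\epsilon)\,\mathbb E\mu_-+\epsilon^2\big)\le\mathbb E\mu_-+10\epsilon\le2.\tag{6}$$
Thus $\mathbb E(\mu_+-\mu_-)\le11\epsilon$. By Claim 2, (5) and (6), the expected number of rounds is at most $T+1+2T\le4T$.

Apply Markov's inequality twice. With probability at least $\frac12$, there are at most $16T$ rounds and $\mu_+-\mu_-\le44\epsilon\le88\epsilon\mu_+$. ∎

Run Algorithm 3 for all the scalings side by side. Test the inequality of Claim 12 with one call per completed run, and start again if none passes. Claim 2 bounds the number of calls. Replacing $\epsilon$ by $\epsilon/88$ proves the second upper bound.

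**Theorem 13.** *A randomized algorithm returns an $\epsilon$-optimal pair for (II) that is $O(n\epsilon^{-3}\log n)$-sparse. Its output is always correct. In expectation it uses $\tilde O(n^{3/4}\epsilon^{-2}+\epsilon^{-3})$ rounds and $\tilde O(n\epsilon^{-3})$ calls.*

**Remark 1.** In Theorems 9 and 13, the support can afterwards be reduced to $O(n/\epsilon^2)$ by the sequential algorithm of [10]. This loses a factor $1+\epsilon$ and needs no further oracle calls.

## 3 Lower Bounds

An algorithm *$\alpha$-estimates* $z^*$ if, for every instance and every valid oracle, it outputs a number in $[z^*,\alpha z^*]$ with probability at least $\frac23$. We allow randomization and unlimited computation between rounds.

**High-level Idea of the Analysis.** The constraints are divided into $k$ independent random levels. On any fixed query, all levels have nearly the same value. Small offsets then make the oracle prefer earlier levels, so each round reveals at most one new level. One further constraint, placed after the last level, changes the optimum by a large factor.

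### 3.1 Some Preliminaries

**Fact 1.** *There is a constant $C_0\ge1$ with the following property. Let $v_1,\dots,v_s$ be independent and uniform in $\{\pm n^{-1/2}\}^n$, let $R\in\mathbb S^n$, and let $L>0$. Then*
$$\Pr\Big[\Big|\frac1s\sum_lv_l^TRv_l-\frac{\operatorname{Tr}R}n\Big|>C_0\|R\|\sqrt{\frac L{sn}}\Big]\le2e^{-L}.$$

*Proof.* The Hanson–Wright inequality [20] states that, for a vector $\zeta$ of independent uniform signs and an absolute constant $a>0$,
$$\Pr[|\zeta^TB\zeta-\operatorname{Tr}B|>t]\le2\exp\big(-a\min\{t^2/\|B\|_F^2,\ t/\|B\|\}\big).$$
Assume $\|R\|=1$, and let $B$ consist of $s$ diagonal blocks $R/(sn)$. Both $\|B\|$ and $\|B\|_F^2$ are at most $1/(sn)$. For $t\le2$, the bound is at most $2e^{-asnt^2/2}$. A deviation larger than $2$ is impossible. ∎

Let $Q$ be the total number of calls allowed, and put $L:=\ln(10nQ)$. Throughout this section, $n$ is large and
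$$1\le\alpha\le\sqrt n,\qquad n\le Q\le e^{c_0n}.$$
The absolute constant $c_0>0$ is small enough that $C_0\sqrt{L/n}\le\frac1{100}$. Note that $L=\Theta(\log Q)$, and that $2ke^{-L}\le1/(5Q)$ for $k\le n$.

Let $\mathcal A_1,\dots,\mathcal A_k$ be independent random finite sets of matrices, called *levels*. Let level $k+1$ consist of one fixed matrix $A^+$. Put
$$\mathcal A:=\mathcal A_1\cup\dots\cup\mathcal A_k,\qquad\mathcal A^+:=\mathcal A\cup\{A^+\}.$$
The *value* of a level at $Y$ is its best value of $A\bullet Y$: the largest for (I), and the smallest for (II). Level $t$ *shields* $Y$ if its value at $Y$ is at least as good as that of every later level, including level $k+1$.

**Claim 14.** *Suppose that, for every fixed $Y\succeq0$ and $t\le k$, level $t$ fails to shield $Y$ with probability at most $1/(5Q)$. Suppose also that the optima of $\mathcal A$ and $\mathcal A^+$ always differ by a factor greater than $\alpha$. Then no algorithm with at most $k$ rounds and $Q$ calls $\alpha$-estimates the optimum.*

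*Proof.* Let the oracle break ties by lowest level, and then lexicographically. Fix the algorithm's random choices. Define a *reference run* in which the queries of round $t$ are answered using levels $1,\dots,t$ only. Stop it if it exceeds $k$ rounds or $Q$ calls.

In the reference run, the queries of round $t$ depend only on levels before $t$. They are therefore independent of levels $t,\dots,k$. By a union bound, with probability at least $\frac45$, every query of every round $t$ is shielded by level $t$. On this event, induction on $t$ shows that the true runs on $\mathcal A$ and on $\mathcal A^+$ both coincide with the reference run.

So the two outputs differ with probability at most $\frac15$. But an $\alpha$-estimator is correct on both instances with probability at least $\frac13$, and then its two outputs must differ. ∎

### 3.2 Lower Bound for (I)

**Theorem 15.** *Any algorithm that $\alpha$-estimates $z_I^*$ with $Q$ calls needs*
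$$\Omega\big((n/\alpha)^{2/3}/\log^{1/3}Q\big)$$
*rounds. This holds even for finite instances with $r=1$ and $\psi\le3n^2$.*

*Proof.* Let $k$ be the largest integer below $(n/(16C_0\alpha\sqrt L))^{2/3}$. Then $1\le k\le n/2$. Put
$$s:=\Big\lfloor\frac n{2k}\Big\rfloor\ge\frac n{4k},\qquad\delta:=4C_0\sqrt{\frac L{sn}}\le\frac{8C_0\sqrt{Lk}}n.$$
Fix a finite net $V$ of the unit ball such that $\omega(Y):=\max_{u\in V}u^TYu\ge\|Y\|/2$ for all $Y\succeq0$.

For $i\le k$, let $R_i$ be the average of $s$ matrices $vv^T$. All $ks$ vectors $v$ are independent and uniform in $\{\pm n^{-1/2}\}^n$. Define
$$\mathcal A_i:=\{R_i+(k+1-i)\delta\,uu^T:u\in V\},\qquad A^+:=I/n.$$
The value of level $i$ at $Y$ is $R_i\bullet Y+(k+1-i)\delta\omega(Y)$.

To satisfy (B-I), add the known matrix $A_0:=\frac\delta{2n}I$ to level 1. Since $A_0\bullet Y\le\delta\omega(Y)$, this does not change the value of that level. As $\delta\ge1/n$, we have $\psi\le2n(1+k\delta)/\delta\le3n^2$.

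Fix $Y$. By Fact 1, with probability at least $1-1/(5Q)$,
$$|R_i\bullet Y-\operatorname{Tr}Y/n|\le\delta\omega(Y)/2\qquad\text{for all }i\le k.\tag{7}$$
The level values are then nonincreasing in $i$, and all are at least $\operatorname{Tr}Y/n=A^+\bullet Y$. So every level $t\le k$ shields $Y$.

Let $\Pi$ be the projection onto the orthogonal complement of the $ks$ random vectors. Its rank is at least $n/2$, and $\Pi/(k\delta)$ is feasible for $\mathcal A$. Hence $z_I^*(\mathcal A)\ge n/(2k\delta)$, while $z_I^*(\mathcal A^+)\le n$. The ratio is at least
$$\frac1{2k\delta}\ge\frac n{16C_0k^{3/2}\sqrt L}>\alpha.$$
Claim 14 completes the proof. ∎

### 3.3 Lower Bound for (II)

On a trace-one query, a single random constraint $vv^T$ can fluctuate by about $1/n$. Such levels would give a bound of only about $\sqrt n$. We instead let a level contain a constraint for each $u$ with $u^Tv=1$. The minimizing $u$ avoids the large eigenvalues of the query, and this lowers the fluctuation to about $n^{-3/2}$. The single matrix $vv^T$ still covers the whole level.

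**Theorem 16.** *Any algorithm that $\alpha$-estimates $z_{II}^*$ with $Q$ calls needs*
$$\Omega\big(n^{3/4}/(\alpha^{1/2}\log^{1/4}Q)\big)$$
*rounds. This holds even for finite instances in which each constraint is a rank-one matrix plus a multiple of $I$.*

*Proof.* Put
$$\tau:=C_0\sqrt{L/n},\qquad\delta:=\frac{24\tau}n,\qquad k:=\Big\lfloor\frac{n^{3/4}}{10(C_0\alpha)^{1/2}L^{1/4}}\Big\rfloor.$$
By homogeneity, it suffices to consider queries with $\operatorname{Tr}Y=1$. For a unit vector $v$, define
$$h_v(Y):=\min_{u^Tv=1}u^T(Y+I/n)u=\frac1{n\,v^TRv},\qquad\text{where }R:=(I+nY)^{-1}.$$
Comparison with $u=v$ shows that the minimizer has $\|u\|^2\le n+1$. By compactness, there is a finite set $V(v)\subseteq\{u:u^Tv=1\}$ over which the minimum is at most $h_v(Y)+\delta/3$ for every such $Y$.

Take $v_1,\dots,v_k$ independent and uniform in $\{\pm n^{-1/2}\}^n$, and define
$$\mathcal A_i:=\Big\{uu^T+\Big(\frac{\|u\|^2}n+i\delta\Big)I:u\in V(v_i)\Big\},\qquad A^+:=\Big(\frac2n+(k+1)\delta\Big)I.$$

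Fix $Y$. We have $0\prec R\preceq I$. Since $\operatorname{Tr}(I+nY)=2n$, the inequality between the arithmetic and harmonic means gives $\operatorname{Tr}R\ge n/2$. Hence
$$\bar h:=1/\operatorname{Tr}R\in[1/n,\,2/n].$$
By Fact 1, with probability at least $1-1/(5Q)$, we have $|v_i^TRv_i-\operatorname{Tr}R/n|\le\tau$ for all $i$. In that case $v_i^TRv_i\ge\frac14$ and $\operatorname{Tr}R/n\ge\frac12$, so
$$|h_{v_i}(Y)-\bar h|\le8\tau/n=\delta/3.$$
The value of level $i$ then lies in
$$i\delta+\big[\bar h-\delta/3,\ \bar h+2\delta/3\big].\tag{8}$$
These values are nondecreasing in $i$, and all are at most $A^+\bullet Y$. So every level $t\le k$ shields $Y$.

The matrix $X:=\sum_iv_iv_i^T$ is feasible for $\mathcal A$, because $u^TXu\ge(u^Tv_i)^2=1$ for $u\in V(v_i)$. Thus $z_{II}^*(\mathcal A)\le k$. The constraint $A^+$ forces $z_{II}^*(\mathcal A^+)\ge(2/n+2k\delta)^{-1}$. Using $\alpha\le\sqrt n$,
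$$\frac{z_{II}^*(\mathcal A)}{z_{II}^*(\mathcal A^+)}\le\frac{2k}n+2k^2\delta\le\frac{0.2}\alpha+\frac{0.48}\alpha<\frac1\alpha.$$
Claim 14 completes the proof. ∎

### 3.4 Approximate Oracles

A *$\beta$-approximate* oracle may return any constraint whose value is within a factor $1\pm\beta$ of the best. Its choice may depend on earlier queries.

**Theorem 17.** *For some $\beta=O(\sqrt{\log Q/n})$, any algorithm that $2$-estimates $z_I^*$ or $z_{II}^*$ with $Q$ calls to a $\beta$-approximate oracle needs $\Omega(n)$ rounds.*

*Proof.* In round $t$, let the oracle return the best constraint of levels $1,\dots,t$ whenever this is a permitted answer, and an exact answer otherwise. The proof of Claim 14 then requires shielding only up to a factor $1\pm\beta$.

For (I), use the instance of Theorem 15 with $k=\lfloor n/2\rfloor$, $s=1$ and $\delta=4C_0\sqrt{L/n}$. Replace every coefficient $(k+1-i)\delta$ by $\frac18$. Under (7), the value of each random level is at least $A^+\bullet Y$, and at least $1-8\delta$ times the value of any other. Now $8\Pi$ is feasible, so $z_I^*(\mathcal A)\ge4n\ge4z_I^*(\mathcal A^+)$.

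For (II), use the instance of Theorem 16 with $k=\lfloor n/8\rfloor$. Remove the offsets $i\delta$, and take $A^+=\frac2nI$. By the proof of (8), the values of all random levels are within a factor $1\pm O(\tau)$ of $\bar h$, and $\bar h\le A^+\bullet Y$. Here $z_{II}^*(\mathcal A)\le n/8$ and $z_{II}^*(\mathcal A^+)\ge n/2$. ∎

### 3.5 The Trade-off between Calls and Rounds

**Corollary 18.** *Fix $\epsilon\in(0,\frac1{10}]$, and allow $p$ exact oracle calls per round, where $1\le p\le n^{O(1)}$. The optimal expected number of rounds for computing an $\epsilon$-optimal pair is $\tilde\Theta(n/p+n^{2/3})$ for (I) with polynomially bounded $\psi$, and $\tilde\Theta(n/p+n^{3/4})$ for (II).*

*Proof.* For the upper bounds, use Theorems 9 and 13, splitting a round with $q$ calls into $\lceil q/p\rceil$ rounds.

An $\epsilon$-optimal pair yields a $2$-estimate. Stop the algorithm after three times its expected number of rounds, and apply Theorems 15 and 16. This gives the terms $n^{2/3}$ and $n^{3/4}$.

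It remains to see that $\Omega(n)$ calls are needed. For (II), take $\mathcal A=\{e_ie_i^T:i\le n\}$. The optimum is $n$ and every dual weight is at most $1$, so the support must have size $\Omega(n)$. For (I), add the known matrix $A_0=I/(4n)$. The optimum is $n$, while a dual solution that omits some $e_ie_i^T$ costs at least $4n$. ∎

## 4 Applications

**Robust packing and covering SDPs.** In the robust problems of [13, Section 3.1], the $i$th constraint ranges over a compact convex uncertainty set, and $\mathcal A$ is the union of these sets. Theorems 9 and 13 apply whenever linear functions can be optimized exactly over each set.

For example, suppose that the $i$th set is $\{A_i^0+\sum_l\delta_lA_i^l:\|\delta\|_2\le1\}\subseteq\mathbb S^n_+\setminus\{0\}$. Its extreme values at $Y$ are $A_i^0\bullet Y\pm\|a\|_2$, where $a_l=A_i^l\bullet Y$. For $a\ne0$ they are attained at $\delta=\pm a/\|a\|_2$. The oracle therefore has logarithmic depth in the input size. At fixed accuracy, sparse robust solutions can be computed with polynomial work and with a depth of $n^{2/3}(1+\log\psi)$ matrix operations for (I), or $n^{3/4}$ for (II), up to factors polylogarithmic in the input size.

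**Optimal design.** The dual of (I) amounts to maximizing $\lambda_{\min}(F)$ over $F\in\mathcal C$, which is the E-optimal design problem. Claim 7 approximately minimizes $\operatorname{Tr}(W^TF^{-1}W)$ over $F\in\mathcal C$, which is the weighted A-optimal design problem. At fixed accuracy, both can thus be solved over an implicit set of experiments in $\tilde O(n^{2/3}(1+\log\psi))$ rounds.

## References

[1] Z. Allen-Zhu, Y. T. Lee, L. Orecchia. Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. SODA 2016.

[2] N. Anari, R. Gao, A. Rubinstein. Parallel sampling via counting. STOC 2024.

[3] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *J. ACM* 63, 2016.

[4] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[5] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655, 2019.

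[6] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. arXiv:2301.00457, 2023.

[7] D. Chakrabarty, A. Graur, H. Jiang, A. Sidford. Parallel submodular function minimization. arXiv:2309.04643, 2023.

[8] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML 2019.

[9] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

[10] M. K. de Carli Silva, N. J. A. Harvey, C. M. Sato. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms* 12, 2016.

[11] J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. arXiv:1811.01903, 2018.

[12] J. Diakonikolas, G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

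[13] K. Elbassioni, K. Makino. Finding sparse solutions for packing and covering semidefinite programs. arXiv:1809.09698, 2018.

[14] R. Jain, P. Yao. A parallel approximation algorithm for positive semidefinite programming. FOCS 2011.

[15] A. Jambulapati, A. Sidford, K. Tian. Closing the computational-query depth gap in parallel stochastic convex optimization. arXiv:2406.07373, 2024.

[16] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. System Sci.* 71, 2005.

[17] L. G. Khachiyan. Rounding of polytopes in the real number model of computation. *Math. Oper. Res.* 21, 1996.

[18] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 1994.

[19] R. Peng, K. Tangwongsan, P. Zhang. Faster and simpler width-independent parallel algorithms for positive semidefinite programming. arXiv:1201.5135.

[20] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, 2013.
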